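# On higher-order adjacent derivatives and bi-Lipschitz triviality of perturbation maps in generic smooth multiobjective optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

We study finite-dimensional $C^\infty$ vector optimization problems with a polyhedral ordering cone and a compact feasible set given by finitely many equalities and inequalities. No convexity is assumed. For an open dense set of such problems, we prove that under every smooth perturbation, for small values of the parameter, the global efficient, weakly efficient and properly efficient frontiers are carried by one family of bi-Lipschitz homeomorphisms with $C^\infty$ trajectories. The same holds for the solution sets. For these problems it follows that, at every point and for every $m$, the $m$th-order adjacent and contingent-type derivatives of the perturbation maps coincide. After the lower-order terms of a trajectory are subtracted, both equal its $m$th Taylor term plus the tangent cone of the unperturbed frontier. An open set of problems with three objectives shows that the homeomorphisms cannot in general be $C^1$ diffeomorphisms.

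**MSC:** 90C29; 90C31; 49J53; 58K25; 14P10

**Keywords:** higher-order adjacent derivative; perturbation map; proper perturbation map; weak perturbation map; structural stability; Lipschitz stratification

## 1 Introduction

The basic question of sensitivity analysis in vector optimization is how the efficient frontier moves when the data change. Tanino [1] compared the contingent derivative of the perturbation map with the minimal points of the derivative of the feasible map. Weak and proper perturbation maps were treated in [2]. Semi-differentiability was obtained in [3] under uniform efficiency assumptions. Second-order formulas were recently given in [4] under metric regularity, recession conditions and uniform Henig efficiency. Derivatives of order $m$, which scale the parameter by $t$ and the value by $t^m$, were used in [5].

Tung [6] investigated the $m$th-order adjacent derivatives of the three perturbation maps. That paper closes with two difficulties: contingent derivatives call for a proto-differentiability assumption, and adjacent derivatives may be empty. Its exact formulas for the perturbation maps assume that the feasible map is Hölder continuous of order $m$. For $m\ge2$, subdividing a segment shows that a closed-valued map with this property is locally constant. So the higher-order behavior of a moving frontier needs another approach, especially at its edges, corners and improperly efficient points.

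A second line of work, begun by Smale [7], asks for the structure and stability of the Pareto sets of generic smooth maps. Critical Pareto sets were studied by de Melo [8], and local optima by Wan [9] and by Lovison and Pecci [10]. Grigoriev [11] showed that a residual set of smooth functions generate o-minimal structures. This gives equality of adjacent and contingent derivatives when the whole family, including its dependence on the parameter, is generic. Within one fixed semialgebraic family, generic continuity and differentiability are treated in [12], and generic bi-Lipschitz triviality follows from the stratifications of Mostowski [13] and Parusiński [14].

We know of no result that describes the whole global frontier, to all orders, under arbitrary smooth perturbations of a generic problem. We give one for $C^\infty$ problems with a compact feasible set and a polyhedral ordering cone. Only the unperturbed problem has to be generic. For small parameters, its three frontiers move by a common bi-Lipschitz isotopy, and every point moves along a $C^\infty$ trajectory (Theorem 4.1). Hence global frontiers, and likewise global solution sets, are structurally stable for an open dense set of these problems, in all dimensions (Corollary 4.1). For the same problems, proto-differentiability of every order is automatic, and the suitably centered adjacent derivatives are nonempty and obey an exact formula (Theorems 4.2 and 4.3).

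The plan of passing to a versal unfolding and stratifying it comes from the Thom–Mather theory of topological stability [15]. The equivalence we use is Damon's $\mathcal K_V$-equivalence [16] for an arrangement of hyperplanes. It applies here because it preserves all three kinds of global efficiency of a given value.

Section 2 fixes the notation and states the tools. Section 3 constructs semialgebraic models of generic problems. Section 4 contains the isotopy theorem, the derivative formulas and the examples.

## 2 Preliminaries

Throughout, smooth means $C^\infty$. Let $B\subset\mathbb R^l$ be a closed ball, $C=\mathbb R^{s_1}_+\times\{0\}\subseteq\mathbb R^s$, and $N=q+s$. The ordering cone
$$K=\{y\in\mathbb R^q\mid \lambda_i(y)\ge0,\ i=1,\dots,r\}$$
is given by nonzero linear forms and is assumed to be pointed with nonempty interior. For $y\in A\subseteq\mathbb R^q$ we use the following global notions.

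- (i) $y\in\operatorname{Min}_KA$ iff $(A-y)\cap(-K)=\{0\}$.
- (ii) $y\in\operatorname{WMin}_KA$ iff $(A-y)\cap(-\operatorname{int}K)=\emptyset$.
- (iii) $y\in\operatorname{PrMin}_KA$ iff $(A-y)\cap(-K')=\{0\}$ for some convex cone $K'\ne\mathbb R^q$ with $K\setminus\{0\}\subseteq\operatorname{int}K'$.

Since $K$ has a compact base, (iii) holds iff, for some $\varepsilon>0$,
$$\max_{i\le r}\lambda_i(y'-y)\ge\varepsilon\max_{i\le r}|\lambda_i(y'-y)|\quad\text{for all }y'\in A.\tag{1}$$

A map $h=(f,g)\in C^\infty(B,\mathbb R^N)$ defines the problem
$$\operatorname{Min}_K f(x)\quad\text{s.t. }x\in X(h):=\{x\in B\mid g(x)\in-C\}.$$
Let $\mathcal H$ be the set of $h$ with $X(h)\subset\operatorname{int}B$. It is open in the $C^\infty$ topology. Put $F(h)=f(X(h))$ and
$$\mathcal F(h)=\operatorname{Min}_KF(h),\qquad \mathcal W(h)=\operatorname{WMin}_KF(h),\qquad \mathcal P(h)=\operatorname{PrMin}_KF(h).$$
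Their preimages under $f$ in $X(h)$ are the solution sets $S_{\mathcal F}(h)$, $S_{\mathcal W}(h)$, $S_{\mathcal P}(h)$. We treat two cases together.

- *Objective space:* $Z=\mathbb R^q$, $E=F$, and $G$ is any of $F,\mathcal F,\mathcal W,\mathcal P$.
- *Decision space:* $Z=\mathbb R^l$, $E=X$, and $G$ is any of $X,S_{\mathcal F},S_{\mathcal W},S_{\mathcal P}$.

In both cases $G(h)\subseteq E(h)$, and $E$ is compact-valued and upper semicontinuous. We identify $y\in\mathbb R^q$ with the constant map $(y,0)$. Thus, in the objective space, $y\in G(h)$ iff $0\in G(h-y)$.

A *perturbation* of $h$ is a smooth map $H:B\times U\to\mathbb R^N$ with $H_0=h$, where $U$ is a neighborhood of $0$ in some $\mathbb R^p$ and $H_u=H(\cdot,u)$. We then write $G(u)=G(H_u)$. So $\mathcal F(u)$, $\mathcal W(u)$ and $\mathcal P(u)$ are the perturbation map, the weak perturbation map and the proper perturbation map.

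For $z_0\in G(0)$ and an integer $m\ge1$, the $m$th-order contingent-type, adjacent and lower Studniarski derivatives are (see [5, 6])
$$\begin{aligned}
D^mG(0,z_0)(u)&=\{v\mid\exists t_n\downarrow0,\ \exists(u_n,v_n)\to(u,v):\ z_0+t_n^mv_n\in G(t_nu_n)\},\\
D^{bm}G(0,z_0)(u)&=\{v\mid\forall t_n\downarrow0,\ \exists(u_n,v_n)\to(u,v):\ z_0+t_n^mv_n\in G(t_nu_n)\},\\
D^{lm}G(0,z_0)(u)&=\{v\mid\forall t_n\downarrow0,\ \forall u_n\to u,\ \exists v_n\to v:\ z_0+t_n^mv_n\in G(t_nu_n)\},
\end{aligned}$$
where the inclusions are required for large $n$. The contingent cone of a set $A$ at $z$ is denoted by $T(A,z)$.

We use the Tarski–Seidenberg theorem and other elementary facts on semialgebraic sets [17], together with three deeper results. Let $\mathcal E_x$ be the ring of germs of smooth functions at $x$, and $\mathfrak m_x$ its maximal ideal.

**Lemma 2.1** (preparation theorem, see [18]) *Let $M$ be a finitely generated $\mathcal E_{(x,w)}$-module. If $M/\mathfrak m_wM$ is finite dimensional, then $M$ is finitely generated over $\mathcal E_w$.*

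**Lemma 2.2** (Tougeron, see [15], Chapter III) *Fix $l,j\ge1$. For every large $k$ there is an algebraic set $W$ of codimension greater than $l$ in the space of $k$-jets of germs $\varphi:(\mathbb R^l,0)\to(\mathbb R^j,0)$ such that, if the $k$-jet of $\varphi$ is not in $W$, then*
$$\mathfrak m_0^k\,\mathcal E_0^j\subseteq D\varphi\cdot\mathcal E_0^l+\sum_{i=1}^j\varphi_i\,\mathcal E_0^j.$$

**Lemma 2.3** (see [14], Section 1) *Let $\Sigma$ be a compact semialgebraic set, with finitely many given compact semialgebraic subsets. There is a finite filtration $\Sigma^0\subseteq\Sigma^1\subseteq\cdots$ of $\Sigma$ by compact subanalytic sets with the following properties.*

- (i) *Each $\Sigma^j\setminus\Sigma^{j-1}$ is empty or a smooth $j$-dimensional submanifold. Its components are called strata, and each given subset is a union of strata.*
- (ii) *Every Lipschitz vector field on $\Sigma^j$ tangent to the strata extends to such a field on $\Sigma^{j+1}$.*

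Below, a *stratification* is a finite partition of an open set into smooth embedded submanifolds. A map is *admissible* if it is locally Lipschitz and its restriction to each stratum is smooth. A vector field is *stratified* if it is admissible and tangent to each stratum.

**Proposition 2.1** *Let $\Sigma\subset\mathbb R^n$ be a compact semialgebraic set, with finitely many given semialgebraic subsets. There is a stratification of $\mathbb R^n$ such that $\mathbb R^n\setminus\Sigma$ is one stratum, each given subset is a union of strata, and every vector tangent to a stratum is a value of a stratified vector field.*

*Proof* The given subsets are Boolean combinations of compact semialgebraic subsets of $\Sigma$. Apply Lemma 2.3 to the latter. Let $v$ be tangent to $\Sigma^i\setminus\Sigma^{i-1}$ at $w$. On $\Sigma^i$ take a smooth tangent field supported near $w$ with value $v$ there.

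Suppose that the field has been constructed on $\Sigma^j$. Extend it to $\Sigma^{j+1}$ by Lemma 2.3(ii), and then to a Lipschitz map $V$ on $\mathbb R^n$. The manifold $M=\Sigma^{j+1}\setminus\Sigma^j$ is closed in $\Omega=\mathbb R^n\setminus\Sigma^j$. Hence there is a smooth matrix function $\Pi$ on $\Omega$, with $\|\Pi\|\le1$, which on $M$ is the orthogonal projection onto the tangent space. Mollification and a partition of unity give a smooth map $V'$ on $\Omega$ with bounded derivative and
$$\|V'-V\|\le\min\{\operatorname{dist}(\cdot,\Sigma^j),\ (1+\|D\Pi\|)^{-1}\}.$$
The map $\Pi(V'-V)$ has uniformly bounded local Lipschitz constants on $\Omega$ and tends to $0$ at $\Sigma^j$. So its extension by zero is Lipschitz. The field $V+\Pi(V'-V)$ equals $V$ on $\Sigma^j$. On $M$ it equals $\Pi V'$, which is smooth and tangent.

After finitely many steps the field is defined on $\Sigma$. Its Whitney extension ([19], Chapter VI) is Lipschitz on $\mathbb R^n$ and smooth off $\Sigma$. □

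**Remark 2.1** Transversality to such a stratification is an open condition. If a map is transversal at a point, the image of its derivative and finitely many stratified fields span $\mathbb R^n$ there. They still do so for nearby points and $C^1$-close maps.

The next fact is a form of the special curve lemma [20].

**Proposition 2.2** *If $h_n\to h$ in $C^\infty(B,\mathbb R^N)$, there is a perturbation $H$ of $h$ with $p=1$ such that $(H_{2^{-n}})$ is a subsequence of $(h_n)$.*

*Proof* Pass to a subsequence with $\|h_n-h\|_{C^n}\le2^{-n^2}$. Take a smooth $\chi$ supported in $(3/4,3/2)$ with $\chi(1)=1$. The series $H_t=h+\sum_n\chi(2^nt)(h_n-h)$ converges with all its derivatives in $(x,t)$. □

## 3 Semialgebraic models of vector optimization problems

In this section we show that all perturbations of a generic problem are induced from its polynomial perturbations. We then show that the latter are described by semialgebraic sets in suitable coordinates.

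Regard $\lambda_1,\dots,\lambda_r$ as forms on $\mathbb R^N=\mathbb R^q\times\mathbb R^s$, and let $\lambda_{r+1},\dots,\lambda_{r+s}$ be the last $s$ coordinates. For $I\subseteq J:=\{1,\dots,r+s\}$ put
$$L_I=\bigcap_{i\in I}\ker\lambda_i,\qquad \delta_I=\prod_{i\in J\setminus I}\lambda_i,$$
and let $\pi_I:\mathbb R^N\to\mathbb R^N/L_I$ be the projection. Let $\eta_1,\dots,\eta_\nu$ be the polynomial vector fields $\delta_I(\cdot)v$ on $\mathbb R^N$, where $I\subseteq J$ and $v$ runs through a basis of $L_I$. By construction,
$$\lambda_i\circ\eta_j\ \text{ is divisible by }\lambda_i\quad\text{for all }i,j.\tag{2}$$

For $h\in\mathcal H$ and $x\in X(h)$, let $\mathcal T_x(h)\subseteq\mathcal E_x^N$ be the submodule generated by the partial derivatives of $h$ and the maps $\eta_j(h)$. Put
$$Q_x(h)=\mathcal E_x^N/\mathcal T_x(h),\qquad Q(h)=\prod_{x\in X(h)}Q_x(h).$$
Call $x$ *singular* if $Q_x(h)\ne0$. Equivalently, the values of the generators at $x$ do not span $\mathbb R^N$.

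Fix $k\ge2$ for which Lemma 2.2 holds for all $j\le N$. Put $\kappa=k(r+s)$ and $d=(q+1)\kappa$. Let $\mathcal A$ be the space of polynomial maps $\mathbb R^l\to\mathbb R^N$ of degree at most $d$. By Hermite interpolation, $\mathcal A$ realizes arbitrary $(\kappa-1)$-jets at any $q+1$ distinct points.

**Definition 3.1** A problem $h\in\mathcal H$ is *versal* if the natural map $\mathcal A\to Q(h-y)$ is onto for every $y\in F(h)$.

**Proposition 3.1** *Let $h\in C^\infty(B,\mathbb R^N)$. For almost every $a\in\mathcal A$ with $h+a\in\mathcal H$, the problem $h+a$ is versal.*

*Proof* For $I\ne\emptyset$, the $k$-jet of $\pi_I(h+a)$ at $x$, without its constant term, depends submersively on $a$. The pairs $(x,a)$ for which it lies in the set $W$ of Lemma 2.2 form a finite union of manifolds of dimension less than $\dim\mathcal A$. So for almost every $a$ there is no such $x$.

Fix such an $a$. Take $y\in\mathbb R^q$, put $\bar h=h+a-y$, and let $x\in X(\bar h)$. For every $I$,
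$$\mathfrak m_x^k\mathcal E_x^N\subseteq D\bar h\cdot\mathcal E_x^l+\mathcal E_xL_I+\sum_{i\in I}\lambda_i(\bar h)\,\mathcal E_x^N.$$
This is trivial if $I=\emptyset$ or $\pi_I\bar h(x)\ne0$, and otherwise it is Lemma 2.2. Multiplying by $\delta_I(\bar h)$ gives
$$\delta_I(\bar h)\,\mathfrak m_x^k\mathcal E_x^N\subseteq\mathcal T_x(\bar h)+\sum_{i\in I}\delta_{I\setminus\{i\}}(\bar h)\,\mathcal E_x^N.$$
By induction on $|I|$, we get $\delta_I(\bar h)\mathfrak m_x^{k|I|}\mathcal E_x^N\subseteq\mathcal T_x(\bar h)$. For $I=J$ this reads
$$\mathfrak m_x^\kappa\,Q_x(\bar h)=0.\tag{3}$$

Next, let $x$ be singular and $I=\{i\mid\lambda_i(\bar h(x))=0\}$. Then $\delta_I(\bar h(x))\ne0$, so the span of the vectors $\eta_j(\bar h(x))$ contains $L_I$. Thus $\pi_I\bar h(x)=0$ and $\pi_ID\bar h(x)$ is not onto. This is an algebraic condition of codimension at least $l+1$ on the $1$-jet.

Hence the tuples $(x_0,\dots,x_q,y,a)$ with $q+1$ distinct singular points lie in a finite union of manifolds of dimension at most
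$$(q+1)l+q+\dim\mathcal A-(q+1)(l+1)=\dim\mathcal A-1.$$
For almost every $a$, therefore, each $h+a-y$ has at most $q$ singular points. Interpolation and (3) finish the proof. □

**Proposition 3.2** *Let $H(x,w)$ be a smooth family with $H_{w_0}\in\mathcal H$, and let a subspace $\mathcal A_0\subseteq\mathcal A$ map onto $Q(H_{w_0})$.*

- (i) *Every smooth $\mathbb R^N$-valued map $R(x,w)$ can be written near $X(H_{w_0})\times\{w_0\}$ as*
$$R=\partial_xH\cdot\xi+\sum_j\eta_j(H)\psi_j+b(w)(x),$$
*with smooth $\xi(x,w)\in\mathbb R^l$, $\psi_j(x,w)\in\mathbb R$ and $b(w)\in\mathcal A_0$.*
- (ii) *For $w$ near $w_0$, the map $\mathcal A\to Q(H_w)$ is onto.*

*Proof* (i) There are finitely many singular points. For each of them let $M_x$ be the quotient of $\mathcal E_{(x,w_0)}^N$ by the submodule generated by the $\partial_{x_i}H$ and the $\eta_j(H)$. Then $M_x/\mathfrak m_{w_0}M_x=Q_x(H_{w_0})$. By Lemma 2.1, $\bigoplus_xM_x$ is finitely generated over $\mathcal E_{w_0}$. By Nakayama's lemma, a basis of $\mathcal A_0$ generates it.

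This gives the representation near all singular points, with one map $b$. Near any other feasible point the generators span $\mathbb R^N$, so $R-b$ is a smooth combination of them. A finite partition of unity in $x$ joins the local coefficients $\xi,\psi_j$.

(ii) Apply (i) to the finitely many maps $R=x_ia(x)$, with $a$ in a basis of $\mathcal A$. For $w$ near $w_0$, the image of $\mathcal A$ in $Q(H_w)$ is then stable under multiplication by the coordinates. It contains the constants, so it is the image of the space of all polynomial maps.

Consequently, $\mathcal A$ maps onto $\bigoplus_x Q_x(H_w)/\mathfrak m_x^jQ_x(H_w)$ for every $j$ and every finite set of feasible points $x$. These sums therefore have dimension at most $\dim\mathcal A$. By Nakayama's lemma, there are finitely many singular points, and each $Q_x(H_w)$ is annihilated by a power of $\mathfrak m_x$. The assertion follows. □

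We now introduce the sets
$$\Gamma_G(h)=\{(z,a)\in Z\times\mathcal A\mid z\in G(h+a)\}.$$

**Proposition 3.3** *Let $h$ be versal and let $H$ be a perturbation of $h$. Then $H_u$ is versal for small $u$. Moreover, in each of the two spaces there are an open neighborhood $O$ of $E(h)\times\{0\}$ and maps $\Psi_u:O\to Z\times\mathcal A$, jointly smooth in $(z,a,u)$, such that $\Psi_0=\mathrm{id}$ and*
$$\Gamma_G(H_u)\cap O=\Psi_u^{-1}(\Gamma_G(h))\quad\text{for all }G\text{ and all small }u.\tag{4}$$

*Proof* Put $\tilde H(x,a,u)=H(x,u)+a(x)$. Apply Proposition 3.2 with $w=(a,u)$ at the points $(-y,0)$, $y\in F(h)$. Part (ii), compactness and upper semicontinuity of $F$ give the first assertion.

Part (i), applied to the columns of $\partial_uH$, and a finite partition of unity in $a$ give
$$\partial_uH=\partial_x\tilde H\cdot\xi+\sum_j\eta_j(\tilde H)\psi_j+b(a,u)(x)\tag{5}$$
on a neighborhood of $X(h)\times(-F(h))\times\{0\}$. Here the values of $\xi$, $\psi_j$ and $b$ are linear maps on $\mathbb R^p$. For fixed $u$ consider the system
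$$\dot a=-b(a,tu)u,\qquad \dot x=-\xi(x,a,tu)u,\qquad 0\le t\le1.\tag{6}$$

Fix a small neighborhood $\Omega$ of $X(h)$. Let $a(1)$ be close to $-F(h)$ and let $u$ be small. Then $a(t)$ exists on $[0,1]$, and $X(H_{tu}+a(t))\subset\Omega$. The equation for $x$ is solvable on $[0,1]$, within the domain of (5), whenever $x(0)$ or $x(1)$ is prescribed in $\Omega$. Write
$$a(0)=\Theta(a(1),u),\qquad x(0)=\Xi(x(1),a(1),u).$$
These maps are smooth.

By (5), the curve $\gamma(t)=\tilde H(x(t),a(t),tu)$ satisfies $\dot\gamma=\sum_j\eta_j(\gamma)\,\psi_ju$. By (2), each $\lambda_i(\gamma)$ solves a scalar homogeneous linear equation whose coefficient is $O(\|u\|)$. For small $u$, therefore,
$$\lambda_i(\gamma(0))=\mu_i\,\lambda_i(\gamma(1))\quad\text{with }\tfrac12\le\mu_i\le2,\qquad i\in J.\tag{7}$$
The indices $i>r$ show that $x(1)\mapsto x(0)$ preserves feasibility and infeasibility, and maps $X(H_u+a(1))$ onto $X(h+a(0))$. The indices $i\le r$ show that it preserves each of the conditions that the objective value is $0$, lies in $-K$, or lies in $-\operatorname{int}K$. Inequality (1) at $y=0$ is preserved in both directions, with $\varepsilon/4$ in place of $\varepsilon$. Hence
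$$0\in G(H_u+a)\iff0\in G(h+\Theta(a,u)),\qquad G=F,\mathcal F,\mathcal W,\mathcal P.\tag{8}$$

In the objective space put
$$\Psi_u(y,a)=(y,\ \Theta(a-y,u)+y).\tag{9}$$
In the decision space let $y$ be the objective component of $\tilde H(x,a,u)$, and put
$$\Psi_u(x,a)=(x',a')=(\Xi(x,a-y,u),\ \Theta(a-y,u)+y).$$
By (7), the objective component of $(h+a')(x')$ is again $y$. In both cases $\Psi_0=\mathrm{id}$, and (4) follows from (7) and (8). □

**Definition 3.2** A *model* of $h$ in the space $Z$ consists of:

- (i) semialgebraic sets $\Sigma_G\subseteq\Sigma_E\subset Z\times\mathcal A$, with $\Sigma_E$ compact, and a stratification for them as in Proposition 2.1;
- (ii) a smooth diffeomorphism $\theta$ from an open neighborhood $O$ of $E(h)\times\{0\}$ onto an open subset of $Z\times\mathcal A$, with $\Gamma_G(h)\cap O=\theta^{-1}(\Sigma_G)$ for all $G$.

The model is *transversal* if $z\mapsto\theta(z,0)$ is transversal to the strata at every point of $E(h)$. A versal problem is *regular* if it has a transversal model in each of the two spaces. The set of regular problems is denoted by $\mathcal R$.

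**Proposition 3.4** *The set $\mathcal R$ is open and dense in $\mathcal H$. For every $h\in C^\infty(B,\mathbb R^N)$, the set $\{a\in\mathcal A\mid h+a\in\mathcal H\setminus\mathcal R\}$ has measure zero.*

*Proof* We first show that a versal $h$ has a model. Polynomials are dense in $C^\infty(B,\mathbb R^N)$. By Proposition 2.2, there is a perturbation $H$ of $h$ such that $H_t$ is a polynomial map for some arbitrarily small $t$. For such $t$, the sets
$$\Sigma_G=\Gamma_G(H_t)\cap\{\|a\|\le1\}$$
are semialgebraic by (1) and the Tarski–Seidenberg theorem, and $\Sigma_E$ is compact. The map $\Psi_t$ of Proposition 3.3 is $C^1$-close to the identity near $E(h)\times\{0\}$. So it restricts to a diffeomorphism between two neighborhoods of this set contained in $\{\|a\|<1\}$. By (4), $\theta=\Psi_t^{-1}$ gives a model.

For small $a_0\in\mathcal A$, the problem $h+a_0$ is versal and has the model $(z,a)\mapsto\theta(z,a+a_0)$. This model is transversal if $a_0$ is a regular value of the projection $\theta^{-1}(M)\to\mathcal A$ for each stratum $M$. By Sard's theorem, $h+a_0\in\mathcal R$ for almost every small $a_0$. Proposition 3.1 and a countable covering give the assertion on measure, and density follows.

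By Proposition 2.2, openness will follow if $H_t\in\mathcal R$ for small $t$ whenever $H$ is a one-parameter perturbation of $h\in\mathcal R$. The problem $H_t$ is versal by Proposition 3.3. If $\theta$ is a transversal model of $h$, then a restriction of $\theta\circ\Psi_t$ is a model of $H_t$. It is transversal by Remark 2.1, compactness and upper semicontinuity of $E$. □

## 4 Higher-order sensitivity of perturbation maps

### 4.1 Bi-Lipschitz triviality of perturbation maps

Let $h\in\mathcal R$. Fix a transversal model, and pull its strata and stratified fields back to $O$ by $\theta$. At a point of $E(h)\times\{0\}$, the tangent space of the stratum projects onto $\mathcal A$. So there are $\dim\mathcal A$ stratified fields whose $\mathcal A$-components are independent near that point.

Invert the matrix of these components and use a smooth partition of unity. After shrinking $O$, we obtain an admissible map $\Lambda:O\to\operatorname{Hom}(\mathcal A,Z)$ such that $(\Lambda(w)a,a)$ is tangent to the stratum through $w$ for all $a\in\mathcal A$. Put
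$$\omega(w)(z,a)=z-\Lambda(w)a.$$
Then $\ker\omega(w)$ is tangent to the stratum through $w$. Neither $\Lambda$ nor $\omega$ depends on a perturbation.

**Proposition 4.1** *Let $\phi(z,\tau)$ be a smooth map from an open subset of $Z\times\mathbb R^j$ to $O$ such that $\omega(\phi)\partial_z\phi$ is invertible. Put*
$$V=-\big(\omega(\phi)\partial_z\phi\big)^{-1}\omega(\phi)\partial_\tau\phi.\tag{10}$$
*The preimages of the strata form a stratification. For each $e\in\mathbb R^j$, the field $(Ve,e)$ is stratified. Each trajectory of a stratified field stays in one stratum.*

*Proof* The image of $\partial_z\phi$ and $\ker\omega(\phi)$ span $Z\times\mathcal A$. So $\phi$ is transversal to the strata, and their preimages are smooth submanifolds. By (10), $V$ is admissible and $D\phi\cdot(Ve,e)\in\ker\omega(\phi)$. Thus $(Ve,e)$ is stratified.

Through each point, a stratified field has a local trajectory inside the stratum of that point. The field is locally Lipschitz, so this is the only trajectory. Hence the stratum is locally constant along a trajectory, and therefore constant. □

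**Theorem 4.1** *Let $h$ belong to the open dense set $\mathcal R\subseteq\mathcal H$, and let $H$ be any perturbation of $h$. In each of the two spaces there are $L>0$, an open ball $U$ centered at $0$, and bi-Lipschitz homeomorphisms $\Phi_u:Z\to Z$, $u\in U$, such that:*

- (i) *$\Phi_u(G(0))=G(u)$ for all four maps $G$;*
- (ii) *for all $z,z'\in Z$,*
$$\|\Phi_u(z)-z\|\le L\|u\|,\qquad \|\Phi_u(z)-\Phi_u(z')-(z-z')\|\le L\|u\|\,\|z-z'\|;$$
- (iii) *for every $z\in Z$, the map $u\mapsto\Phi_u(z)$ is $C^\infty$ on $U$.*

*Proof* Put $\phi(z,u)=\Psi_u(z,0)$. By (4), for $z$ near $E(h)$ and small $u$,
$$z\in G(u)\iff\phi(z,u)\in\Gamma_G(h).\tag{11}$$
Since $\phi(z,0)=(z,0)$, the map $\omega(\phi)\partial_z\phi$ is the identity at $u=0$. So Proposition 4.1 applies on $\Omega\times U$, for a neighborhood $\Omega$ of $E(h)$ and a small ball $U$.

Choose a smooth $\chi$ with compact support in $\Omega$ and $\chi=1$ on an open neighborhood $\Omega'$ of $E(h)$. Shrink $U$ so that $E(u)\subset\Omega'$ for $u\in U$, and so that $\chi V$, extended by zero, is bounded and Lipschitz on $Z\times U$.

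Stratify $Z\times U$ by the sets $\phi^{-1}(M)$, for the strata $M\subseteq\Gamma_E(h)$, and by the open complement of their union. The former lie where $\chi=1$. On the latter $\chi V$ is smooth, because $O\setminus\Gamma_E(h)$ is a single stratum. Hence, for fixed $u\in U$, the field
$$(z,\tau)\mapsto(\chi(z)V(z,\tau)u,\ u)$$
is stratified. Define $(\Phi_u(z),u)$ as the point reached at time $1$ from $(z,0)$.

The flow is reversible and preserves the strata, so (11) gives (i). Gronwall's inequality gives (ii) and the Lipschitz continuity of $\Phi_u^{-1}$. For fixed $z$, all these trajectories lie in the stratum of $(z,0)$. On that manifold the field is smooth and depends linearly on $u$. Smooth dependence on parameters gives (iii). □

In particular, each efficient, weakly efficient or properly efficient solution of a regular problem lies on a $C^\infty$ branch of global solutions of the same kind.

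**Corollary 4.1** *Let $h\in\mathcal R$ and $\varepsilon\in(0,1)$. For every $h'$ in some $C^\infty$ neighborhood of $h$, and in each of the two spaces, there is a homeomorphism $\Phi$ of $Z$ with $\Phi(G(h))=G(h')$ for all $G$, such that $\Phi-\mathrm{id}$ is bounded by $\varepsilon$ and is $\varepsilon$-Lipschitz. In particular, the sets $G(h)$ are bi-Lipschitz images of semialgebraic sets.*

*Proof* Otherwise there is a sequence $h_n\to h$ for which no such $\Phi$ exists. By Proposition 2.2, a subsequence lies on a perturbation of $h$, contrary to Theorem 4.1. For the last assertion take a polynomial $h'$. □

**Corollary 4.2** *If $h\in\mathcal R$, then $\operatorname{cl}\mathcal P(h)=\operatorname{cl}\mathcal F(h)=\mathcal W(h)$.*

*Proof* We have $\mathcal P(h)\subseteq\mathcal F(h)\subseteq\mathcal W(h)$, and the last set is closed. Take $e\in\operatorname{int}K$, put $A_ty=y+t\sum_{i\le r}\lambda_i(y)e$, and let $H_t=(A_tf,g)$. For $t>0$, the open convex cone $A_t^{-1}(\operatorname{int}K)$ contains $K\setminus\{0\}$. Hence $A_t^{-1}\mathcal W(H_t)\subseteq\mathcal P(h)$. For $y\in\mathcal W(h)$, the points $A_t^{-1}\Phi_t(y)$ thus lie in $\mathcal P(h)$ and tend to $y$ as $t\downarrow0$. □

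The next example shows that no other dense set of problems would allow $C^1$ diffeomorphisms in Theorem 4.1 or Corollary 4.1.

**Example 4.1** Let $l=5$, $q=3$, $K=\mathbb R^3_+$, $e=(1,1,1)$, and let $B$ be the ball of radius $3$ about $0$. Let $w_1,\dots,w_5$ be the vertices of a regular pentagon centered at $0$ in $e^\perp$, and put $v_i=w_i+\varepsilon e$. Take $\varepsilon>0$ so small that $K\setminus\{0\}$ lies in the interior of the convex cone generated by the $v_i$. Consider
$$\operatorname{Min}_K\ \sum_ix_iv_i\quad\text{s.t. }-x_i\le0\ (i=1,\dots,5),\quad \sum_ix_i-1\le0.$$

Let $h=(f,g)$ be any problem sufficiently close to this one. Use $\zeta_i=-g_i(x)$, $i\le5$, as coordinates. Let $y_h$ be the value of $f$ at $\zeta=0$, and let $C_h$ be the convex cone generated by the vectors $\partial f/\partial\zeta_i$ there. It has five extreme rays, and $K\setminus\{0\}\subseteq\operatorname{int}C_h$. On $X(h)$ we have
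$$\langle e,f-y_h\rangle\ge\varepsilon\sum_i\zeta_i.\tag{12}$$
Hence $(F(h)-y_h)/t\to C_h$ as $t\downarrow0$, in the Painlevé–Kuratowski sense.

We claim that $T(\mathcal F(h),y_h)=\operatorname{bd}C_h$. If $v\in\operatorname{int}C_h$, then $v-\delta e\in C_h$ for some $\delta>0$, so points $y_h+tv+o(t)$ are dominated for small $t$. If $v\in\operatorname{bd}C_h$, take $y_t=y_h+tv+o(t)$ in $F(h)$ and efficient points $y_t'\in y_t-K$. By (12), $(y_t'-y_h)/t$ is bounded. Each cluster point $v'$ lies in $C_h\cap(v-K)$, which equals $\{v\}$. This proves the claim.

Any set has at most countably many points at which its contingent cone lies in a pointed closed convex cone. Indeed, each such point is the unique minimizer of a rational linear form on the part of the set in some rational ball. So only countably many boundaries of pentagonal cones occur as contingent cones of $\mathcal F(h)$.

Adding a small linear map to $f$ moves the five generators through an open subset of $\mathbb R^{15}$. The generators of the linear images of one pentagonal cone form a set of dimension at most $9+5<15$. Thus, for almost every such perturbation $h'$, no $C^1$ diffeomorphism of $\mathbb R^3$ maps $\mathcal F(h)$ onto $\mathcal F(h')$.

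### 4.2 Formulas for the higher-order adjacent derivatives

We first compare $G$ with a semialgebraic map.

**Proposition 4.2** *Let $h\in\mathcal R$, let $H$ be a perturbation of $h$, and let $z_0\in G(0)$ and $m\ge1$. There are a set-valued map $\tilde G$ with semialgebraic graph and $c>0$ such that, for $(z,u)$ near $(z_0,0)$,*
$$z\in G(u)\ \Longrightarrow\ \exists z'\in\tilde G(u):\ \|z'-z\|\le c\,\|(z-z_0,u)\|^{m+1}.$$
*The same holds with $G$ and $\tilde G$ interchanged.*

*Proof* Take $\phi$ from (11) and put $\rho=\theta\circ\phi$. Let $\tilde\rho$ be the Taylor polynomial of $\rho$ of degree $m$ at $(z_0,0)$. Define
$$\tilde G(u)=\{z\mid\tilde\rho(z,u)\in\Sigma_G\},\qquad \phi^*(z,u,t)=\theta^{-1}\big((1-t)\rho(z,u)+t\tilde\rho(z,u)\big).$$
On $\{(z_0,0)\}\times[0,1]$, the map $\omega(\phi^*)\partial_z\phi^*$ is the identity. So Proposition 4.1 applies near this segment, with $\tau=(u,t)$.

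Since $\partial_t\phi^*=O(\|(z-z_0,u)\|^{m+1})$, the $Z$-component of the field for the direction $t$ obeys the same bound. For $(z,u)$ near $(z_0,0)$, its flow between $t=0$ and $t=1$ therefore exists in both directions. It fixes $u$, moves $z$ by $O(\|(z-z_0,u)\|^{m+1})$, and preserves the condition $\theta(\phi^*)\in\Sigma_G$. This condition means $z\in G(u)$ at $t=0$ and $z\in\tilde G(u)$ at $t=1$. □

**Theorem 4.2** *Let $h\in\mathcal R$, let $H$ be any perturbation of $h$, and let $z_0\in G(0)$ and $m\ge1$. Let $\Phi_u$ be as in Theorem 4.1, and let $p_j(u)$ be the term of degree $j$ in the Taylor expansion of $u\mapsto\Phi_u(z_0)$ at $0$. Then, for every $u\in\mathbb R^p$, the following hold.*

- (i) *$D^{bm}G(0,z_0)(u)=D^mG(0,z_0)(u)$.*
- (ii) *For the centered map $G_m=G-p_1-\dots-p_{m-1}$,*
$$D^{lm}G_m(0,z_0)(u)=D^{bm}G_m(0,z_0)(u)=D^mG_m(0,z_0)(u)=p_m(u)+T(G(0),z_0).$$
*In particular, these sets are nonempty.*
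- (iii) *In the objective space, $D^{bm}\mathcal F(0,y_0)=D^{bm}\mathcal W(0,y_0)$ for $y_0\in\mathcal F(0)$. Both equal $D^{bm}\mathcal P(0,y_0)$ for $y_0\in\mathcal P(0)$.*

*Proof* (i) At the points $(z_0+t_n^mv_n,t_nu_n)$, the error in Proposition 4.2 is $O(t_n^{m+1})$. So $G$ and $\tilde G$ have the same $m$th-order derivatives. The distance from $(u,v)$ to
$$\{(u',v')\mid z_0+t^mv'\in\tilde G(tu')\}$$
is a semialgebraic function of $t$. If it tends to $0$ along one sequence $t_n\downarrow0$, it does so along all of them. This proves (i).

(ii) The same argument with the parameter fixed at $0$ shows that
$$(G(0)-z_0)/t\to T(G(0),z_0)\quad\text{as }t\downarrow0$$
in the Painlevé–Kuratowski sense. Let $t_n\downarrow0$ and $u_n\to u$. By Theorem 4.1(i), the set
$$A_n=\big(G(t_nu_n)-\Phi_{t_nu_n}(z_0)\big)/t_n^m$$
is the image of $(G(0)-z_0)/t_n^m$ under a bijection. By Theorem 4.1(ii), this bijection moves each $v$ by at most $Lt_n\|u_n\|\,\|v\|$. Hence $A_n\to T(G(0),z_0)$. Taylor's formula gives
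$$\big(G_m(t_nu_n)-z_0\big)/t_n^m=A_n+p_m(u_n)+O(t_n).$$
The right side converges to $p_m(u)+T(G(0),z_0)$ for all choices of $t_n$ and $u_n$. This proves (ii).

(iii) Since $\mathcal R$ is open, Corollary 4.2 applies to $H_u$ for small $u$. Taking the closures of the values of a map does not change its derivatives. □

Finally, we express the derivative through the $m$th-order derivative of the data. Condition (13) below is the analogue, in the parameter alone, of the $m$th-order Fréchet differentiability used in [6]. It is void for $m=1$.

**Theorem 4.3** *Let $h\in\mathcal R$ and $y_0\in F(h)$. There is a linear map $\Lambda_0:C^\infty(B,\mathbb R^N)\to\mathbb R^q$, involving only finitely many derivatives at finitely many points of $X(h)$, with the following property. Let $m\ge1$, let $H$ be any perturbation of $h$ with*
$$\partial_u^jH(\cdot,0)=0\quad\text{for }1\le j<m,\tag{13}$$
*and put $c_u=\frac1{m!}\partial_u^mH(\cdot,0)(u,\dots,u)$. Then, for each $G\in\{F,\mathcal F,\mathcal W,\mathcal P\}$ with $y_0\in G(0)$ and each $u\in\mathbb R^p$,*
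$$D^{lm}G(0,y_0)(u)=D^{bm}G(0,y_0)(u)=D^mG(0,y_0)(u)=\Lambda_0(c_u)+T(G(0),y_0).\tag{14}$$

*Proof* Choose a subspace $\mathcal A_0\subseteq\mathcal A$ that maps isomorphically onto $Q(h-y_0)$. For a smooth map $c$ defined near $X(h)$, let $\sigma(c)\in\mathcal A_0$ have the same class as $c$. There are finitely many singular points, and each $Q_x(h-y_0)$ is annihilated by a power of $\mathfrak m_x$. So $\sigma$ involves only finitely many derivatives at these points. Put $\Lambda_0=\Lambda(y_0,0)\circ\sigma$.

When constructing (5), use $\mathcal A_0$ for the local solution at $(-y_0,0)$. Choose the partition of unity so that only this solution is used near $a=-y_0$. By (13),
$$\tilde H-(h-y_0)=O(\|a+y_0\|+\|u\|^m),$$
together with each derivative in $x$. The map $\sigma$ annihilates smooth combinations of the generators of $\mathcal T_x(h-y_0)$ and fixes $\mathcal A_0$. Applying it to (5) gives
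$$b(a,u)=\sigma(\partial_uH(\cdot,u))+O(\|a+y_0\|+\|u\|^m).$$
The solution of (6) with $a(1)=-y_0$ thus satisfies
$$\dot a=-\frac{d}{dt}\sigma(H_{tu})+O\big(\|u\|\,\|a+y_0\|+\|u\|^{m+1}\big).$$
Gronwall's inequality gives $a(t)+y_0=O(\|u\|^m)$. By (9), $\phi(y,u)=(y,\alpha(y,u))$ with $\alpha(y,u)=\Theta(-y,u)+y$. Integrating the last equation, we obtain
$$\alpha(y_0,u)=\sigma(c_u)+O(\|u\|^{m+1}),\qquad\text{while }\alpha(y,0)=0.\tag{15}$$

Let $y(t)=\Phi_{tu}(y_0)$ and $\beta(t)=\alpha(y(t),tu)$. By (10), $\dot y=\Lambda(y,\beta)\dot\beta$. Since $\alpha$ is smooth, (15) gives
$$\dot\beta=mt^{m-1}\sigma(c_u)+O\big(\|u\|^{m+1}+\|u\|\,\|y-y_0\|+\|u\|\,\|\dot y\|\big).$$
For small $u$ it follows that $\max_t\|\dot y\|=O(\|u\|^m)$. Since $\Lambda$ is locally Lipschitz, integration yields
$$\Phi_u(y_0)=y_0+\Lambda_0(c_u)+O(\|u\|^{m+1}).$$
Thus $p_1=\dots=p_{m-1}=0$ and $p_m(u)=\Lambda_0(c_u)$. Now apply Theorem 4.2(ii). □

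**Remark 4.1** The map $\Lambda_0$ is the same for the four maps $G$. So, under the assumptions of Theorem 4.3 and for $y_0\in\mathcal F(0)$, the equality
$$D^{bm}\mathcal F(0,y_0)(u)=\operatorname{Min}_KD^{bm}F(0,y_0)(u)$$
considered in [6] holds iff $T(\mathcal F(0),y_0)=\operatorname{Min}_KT(F(0),y_0)$. Its validity does not depend on the order, the direction or the perturbation. The same is true in the weak and proper cases.

The following computation shows the form taken by (14) at a point where these equalities fail.

**Example 4.2** Let $K=\mathbb R^2_+$, $B=[-3,3]$, and let the constraint be $x^2-4\le0$. For smooth $c_1,c_2$ put
$$f(x,u)=\big(x^2+u^mc_1(x),\ (x-1)^2+u^mc_2(x)\big),\qquad y_0=(0,1).$$
For small $u$, the efficient solutions form the interval between the minimizers of the two objectives. Its left endpoint is $-u^mc_1'(0)/2+O(u^{2m})$. Hence
$$D^{bm}\mathcal F(0,y_0)(u)=u^m\big(c_1(0),\ c_2(0)+c_1'(0)\big)+\{0\}\times(-\infty,0].$$
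The set $D^{bm}F(0,y_0)(u)$ is the whole line containing this half-line. It has no minimal point, and all its points are weakly minimal.

Regularity cannot be dropped from Theorem 4.2.

**Example 4.3** Let $q=1$, $K=\mathbb R_+$, $B=[-2,2]$ and $f(x)=x$. Let $g_1\ge0$ be smooth with zero set $\{0\}\cup\{2^{-j}\mid j\ge0\}$. Impose $g_1(x)\le0$ and $u^m-x\le0$. For $0<u<1$, the set $\mathcal F(u)$ consists of the least number $2^{-j}\ge u^m$. Therefore
$$D^m\mathcal F(0,0)(1)=[1,2],\qquad D^{bm}\mathcal F(0,0)(1)=\emptyset.$$

## 5 Conclusions

For an open dense set of smooth problems with a compact feasible set and a polyhedral ordering cone, the global frontiers and solution sets move under small smooth perturbations by bi-Lipschitz isotopies with smooth trajectories. This gives proto-differentiability of every order at every point, and exact formulas for the centered adjacent derivatives. Convexity, uniform proper efficiency and single-valuedness of the frontier are not needed. In general the isotopies cannot consist of $C^1$ diffeomorphisms.

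Three questions remain. Regularity is reached by almost every small polynomial perturbation of a fixed degree, but we have no explicit test for it. The map $\Lambda_0$ comes from a stratification, and we have not given it in closed form. Finally, polyhedrality is used in Section 3, and we do not know whether the results hold for all semialgebraic ordering cones.
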